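# A Short Proof of the Margin-Ratio Bound for Deep Neural Networks by Leveraging a Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyu, Wang and Zhou bound the generalization gap of a deep ReLU network by its error-resilience constants and the ratio of the standard deviation of its margin to the mean. We give a short proof of this bound, with explicit constants and no additional width or logarithmic factor. One second-moment inequality shows that, at each input, two thirds of the randomly perturbed networks err exactly when the original does. The network therefore inherits the guarantee of a majority vote. The printed theorem omits hypotheses that its proof uses. We state them, and show by counterexamples that the theorem is false without them.

## 1 Introduction

Deep neural networks often generalize with far fewer samples than parameters. Margin theory explains this by replacing the parameter count with a measure of how firmly the data are classified. The bounds of [BFT17, NBS18] compare a single margin threshold with a product of weight norms. Arora et al. [AGNZ18] replace that product with constants that describe how noise passes through the layers.

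For boosting, it has long been understood that the whole margin distribution matters [SFBL98, GZ13]. Lyu, Wang and Zhou [LWZ22] bring this view to networks of depth $d$. Their main result, Theorem 4.11 in the arXiv numbering, states that with probability $1-\delta$ over $m$ samples, every weight vector $w$ satisfies

$$
L_0(f_w)\le \widehat L_{r,\theta}(f_w)+\mathcal O\left(\sqrt{\frac{\Lambda^2+\ln(6m/\delta)}{m}}\right),\qquad
\Lambda^2=\Big(\frac{1+\lambda}{1-\lambda}\Big)^2\sum_{i=1}^d\frac{d\,\alpha^2c^2}{\mu_i^2\mu_{i\to}^2}. \tag{1}
$$

Here $\lambda=\theta/r$ is the margin ratio, and the other symbols are defined in Sections 3 and 4.1. Their argument seeks a perturbation bound that holds for all inputs at once. It goes through order statistics, an induction over layers, a truncated posterior and an auxiliary margin loss. It ends with a factor of the width that (1) does not contain.

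In this paper we show that a much weaker perturbation bound is enough. The contributions are as follows.

**A short proof.** We need only that, for each input separately, noise changes the outcome with probability at most $1/3$. This follows from one inequality, with no induction or union bound over layers. The only learning-theoretic result that we import is the textbook Rademacher bound.

**Precise hypotheses.** The proof in [LWZ22] uses the error-resilience properties on the whole domain, and it uses an interlayer smoothness condition that the theorem does not mention. We prove (1) under these hypotheses. Some such reading is unavoidable: (1) is false if smoothness is dropped, and false if the properties hold only on validation data.

Section 2 reviews related work and Section 3 fixes notation. Section 4 states the results, and Section 5 contains the entire proof. Section 6, which the proof does not use, examines the hypotheses. Section 7 concludes.

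## 2 Related work

The closest work, besides [LWZ22], is [AGNZ18]. The cushion constants, the smoothness threshold $3d$, and the idea of perturbing one layer at a time and separating a Jacobian term from a remainder all come from there. Their guarantee concerns a compressed network and carries logarithmic factors. We know of no other proof of (1).

Gaussian perturbations were used for margin bounds by Langford and Shawe-Taylor [LS02]. Neyshabur et al. [NBS18] apply them to deep networks, rescaling the layers by homogeneity and controlling all inputs at once. Nagarajan and Kolter [NK19] and Biggs and Guedj [BG22] work one input at a time, but their failure probability is added to the bound and so must vanish with $m$. Banerjee et al. [BCZ20] have a similar additive term, and also use a martingale indexed by layers. Other approaches assume smooth activations or losses [WM20, LCG26].

Our statistical step is known. It combines the margin method of Koltchinskii and Panchenko [KP02] with the Rademacher complexity of a Kullback–Leibler ball, due to Meir and Zhang [MZ03] and Kakade, Sridharan and Tewari [KST08]. Foster et al. [FGK+19] discuss this route as an alternative to derandomized PAC-Bayes bounds. What we add is its application to the *error indicators* of perturbed networks, together with the second-moment argument that then suffices.

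## 3 Notations

Let $\mathcal D$ be a distribution of labeled points $z=(x,y)$ with $k\ge2$ classes, and let $S=(z_1,\dots,z_m)$ be an i.i.d. sample. We write $\Pr_S$ and $\mathbb E_S$ for empirical averages. Vector norms are Euclidean, and $\delta\in(0,1)$.

Fix an architecture with $d$ layers of width at most $\rho$. For weights $w=(W_1,\dots,W_d)$ and the ReLU $\phi$, put

$$h^0=x,\qquad x^i=W_ih^{i-1},\qquad h^i=\phi(x^i),\qquad f_w(x)=x^d .$$

The margin is $\gamma_w(z)=f_w(x)_y-\max_{j\ne y}f_w(x)_j$. Let $s_w(z)=1$ if $\gamma_w(z)\le0$, and $s_w(z)=-1$ otherwise. For $r>\theta>0$ define

$$L_0=\Pr_{\mathcal D}[\gamma_w\le0],\qquad \widehat L_0=\Pr_S[\gamma_w\le0],\qquad \widehat L_{r,\theta}=\Pr_S\big[\gamma_w\notin(r-\theta,r+\theta]\big].$$

Thus $\widehat L_0\le\widehat L_{r,\theta}$. We take every $W_i\neq0$, since otherwise $\widehat L_{r,\theta}=1$ and (1) is trivial.

For $i\le j$, let $M^{i,j}$ be the map from the pre-activation of layer $i$ to that of layer $j$. Let $J^{i,j}$ be its Jacobian at $x^i$, with $\phi'(0)=0$. Its nonlinear remainder is

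$$R^{i,j}(\eta)=M^{i,j}(x^i+\eta)-J^{i,j}(x^i+\eta).$$

In particular $J^{i,i}=I$ and $R^{i,i}=0$.

The *perturbation of level $\sigma$* is $u=(U_1,\dots,U_d)$, where $U_i=\sigma\|W_i\|_FG_i$ and the $G_i$ have independent standard Gaussian entries. For $0\le i\le j$, let $\hat x_i^j$ be the pre-activation of layer $j$ when only the first $i$ matrices are perturbed. Put $\hat h^0=x$ and $\hat h^i=\phi(\hat x_i^i)$. The errors at layer $i$ before and after its own perturbation are

$$\eta_i^-=\hat x_{i-1}^i-x^i,\qquad \eta_i^+=\hat x_i^i-x^i=\eta_i^-+U_i\hat h^{i-1}.$$

## 4 Majority vote rather than uniform stability

Subsection 4.1 gives the assumptions, Subsection 4.2 the one result we import, and Subsection 4.3 our results.

### 4.1 Error-resilience assumptions

The following are conditions on a network at a labeled point, with constants $\mu_i,\mu_{i\to},\alpha>0$ and $c\ge1$.

**Assumption 4.1 (Layer cushion).** $\mu_i\|W_i\|_F\|h^{i-1}\|\le\|x^i\|$ for all $i$.

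**Assumption 4.2 (Interlayer cushion).** $\mu_{i\to}\|J^{i,j}\|_F\|x^i\|\le\|x^j\|$ for all $i\le j$.

**Assumption 4.3 (Interlayer smoothness at level $\sigma$).** With probability at least $3/4$ over $u$, for all $i<j$ and both signs,

$$\|R^{i,j}(\eta_i^\pm)\|\,\|x^i\|\le\frac{\|\eta_i^\pm\|\,\|x^j\|}{3d}. \tag{2}$$

**Assumption 4.4 (Activation contraction).** $\|x^i\|\le c\|h^i\|$ for all $1\le i<d$.

**Assumption 4.5 (Margin contraction).** $\|x^d\|\le\alpha|\gamma_w(z)|$.

These are the five assumptions of [LWZ22], read as their proof uses them. Three points need comment.

1. *Domain.* The constants are introduced there on a validation set, but their Lemmas 4.9 and 4.10 take a maximum over all inputs. We require the assumptions on the support of $\mathcal D$. Corollary 6.1 gives a version with constants measured on finite samples.
2. *Smoothness.* Their definition leaves the noise unspecified. Their Lemma 4.9 is asserted for every $\sigma$, and its proof applies (2), with the constant $3d$, to both $\eta_i^\pm$. We need (2) at one level only, and it may fail on a different event for each input.
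3. *Interlayer cushion.* Their displayed definition has $h^{i-1}$ in place of $x^i$, which is not scale invariant. It implies Assumption 4.2 when $\|W_i\|_F\le1$. We use the original form from [AGNZ18], which is the one applied in their proof.

We do not need their further assumption that the largest output norm is comparable to the mean output norm.

### 4.2 Existing results

For a class $\mathcal F$ of real functions, let $\mathfrak R_m(\mathcal F)=\mathbb E\sup_{F\in\mathcal F}\frac1m\sum_t\varepsilon_tF(z_t)$. The expectation is over $S$ and independent uniform signs $\varepsilon_t$.

**Theorem 4.6** ([KP02]; see [MRT18, Theorem 3.3 and Lemma 5.7]). *Let $\psi:\mathbb R\to[0,1]$ be $L$-Lipschitz. With probability at least $1-\delta$, every $F\in\mathcal F$ satisfies*

$$\mathbb E_{\mathcal D}\,\psi(F)\le\mathbb E_S\,\psi(F)+2L\,\mathfrak R_m(\mathcal F)+\sqrt{\frac{\ln(1/\delta)}{2m}}.$$

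### 4.3 Main results

Put

$$A=\sum_{i=1}^d\frac1{\mu_i^2\mu_{i\to}^2},\qquad \sigma_0=\frac1{20\,\alpha c\sqrt A},\qquad p_\sigma(z)=\Pr_u[s_{w+u}(z)\ne s_w(z)].$$

The first lemma says that a two-thirds majority of the perturbed networks sides with $w$.

**Lemma 4.7.** *If $0<\sigma\le\sigma_0$ and Assumptions 4.1–4.5 hold at $z$, with smoothness at level $\sigma$, then $p_\sigma(z)\le1/3$.*

The second says that such a majority is enough for generalization.

**Lemma 4.8.** *Fix a distribution $P$ on weights. With probability at least $1-\delta$, for every $w$ and every distribution $Q$ on weights,*

$$L_0(f_w)\le\widehat L_0(f_w)+\Pr_{\mathcal D}[B]+\Pr_S[B]+5\sqrt{\frac{D_{\rm KL}(Q\|P)+\ln(e/\delta)}m},$$

*where $B=\{z:\Pr_{v\sim Q}[s_v(z)\ne s_w(z)]>1/3\}$.*

**Theorem 4.9.** *With probability at least $1-\delta$, the following holds for all $w$, all $r>\theta>0$ and all values of the constants simultaneously. Let $\lambda=\theta/r$. If Assumptions 4.1–4.5 hold on the support of $\mathcal D$, with smoothness at level $\sigma=\frac{1-\lambda}{1+\lambda}\sigma_0$, then*

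$$L_0(f_w)\le\widehat L_{r,\theta}(f_w)+5\sqrt{\frac{200\Lambda^2+\ln(e/\delta)}m}.$$

Since $e\le6m$, this gives (1).

**Discussion.** The parameters $r$ and $\theta$ are arbitrary, so they may be the mean and standard deviation of the margin. The proof gives more than (1), because $\widehat L_0$ can replace $\widehat L_{r,\theta}$. Moreover, the margin ratio enters only through the noise level. If smoothness holds at $\sigma_0$ itself, the factor $\frac{1+\lambda}{1-\lambda}$ can be deleted.

## 5 Proofs

### 5.1 Proof of Lemma 4.7

If $x=0$, every network outputs $0$ and $p_\sigma(z)=0$. Otherwise all $x^j\ne0$, by Assumptions 4.1 and 4.4. The margin is a minimum of linear forms of norm $\sqrt2$, so it is $\sqrt2$-Lipschitz in the output. In particular, Assumption 4.5 forces $\alpha\ge1/\sqrt2$.

Let $E_i$ be the event that (2) holds for $\eta_1^\pm,\dots,\eta_i^\pm$, with $E_0$ the sure event. These events decrease, $E_i$ depends only on $U_1,\dots,U_i$, and $\Pr[E_d]\ge3/4$. Write $\|X\|_{(i)}=(\mathbb E\,\mathbf 1_{E_i}\|X\|^2)^{1/2}$, and consider the largest relative error

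$$a=\max_{i\le j}\frac{\|\hat x_i^j-x^j\|_{(i)}}{\|x^j\|}<\infty .$$

We bound $a$ in terms of itself. Since $\hat x_l^j-\hat x_{l-1}^j=M^{l,j}(x^l+\eta_l^+)-M^{l,j}(x^l+\eta_l^-)$, telescoping gives

$$\hat x_i^j-x^j=\sum_{l\le i}J^{l,j}U_l\hat h^{l-1}+\sum_{l\le i}\big(R^{l,j}(\eta_l^+)-R^{l,j}(\eta_l^-)\big). \tag{3}$$

For $l\le i$ we have $\|\eta_l^\pm\|_{(i)}\le a\|x^l\|$, because the events decrease. By (2), each of the at most $2d$ remainders has $\|\cdot\|_{(i)}$-norm at most $a\|x^j\|/(3d)$. Together they contribute at most $\frac23a\|x^j\|$.

On $E_i$, the first sum in (3) equals $\sum_{l\le i}\xi_l$, where $\xi_l=\mathbf 1_{E_{l-1}}J^{l,j}U_l\hat h^{l-1}$. Each $\xi_l$ has mean zero given $U_1,\dots,U_{l-1}$, so the $\xi_l$ are orthogonal in $L^2$. As $\phi$ is 1-Lipschitz, Assumption 4.4 gives $\|\hat h^{l-1}\|_{(l-1)}\le(1+ca)\|h^{l-1}\|$, which is trivial for $l=1$. The two cushions now yield

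$$\mathbb E\|\xi_l\|^2=\sigma^2\|J^{l,j}\|_F^2\,\|W_l\|_F^2\,\|\hat h^{l-1}\|_{(l-1)}^2\le\frac{\sigma^2(1+ca)^2\|x^j\|^2}{\mu_l^2\mu_{l\to}^2}.$$

Taking the maximum over $i\le j$ in (3), we obtain

$$a\le\sigma\sqrt A\,(1+ca)+\tfrac23a .$$

Since $\sigma\le\sigma_0$, it follows that $a\le\frac3{20\alpha c}+\frac{3a}{20\alpha}\le\frac3{20\alpha}+\frac a4$. Hence $a\le1/(5\alpha)$.

To change $s_w(z)$, the output must move by at least $|\gamma_w(z)|/\sqrt2\ge\|x^d\|/(\sqrt2\alpha)$. Chebyshev's inequality on $E_d$ gives

$$p_\sigma(z)\le\Pr[E_d^c]+2\alpha^2a^2\le\tfrac14+\tfrac2{25}<\tfrac13. \qquad\blacksquare$$

### 5.2 Proof of Lemma 4.8

Let $F_Q(z)=\mathbb E_{v\sim Q}s_v(z)$. Let $\psi$ be $0$ up to $-1/3$, be $1$ from $1/3$ on, and be linear in between. Outside $B$ we have $s_wF_Q\ge1/3$, so $\psi(F_Q)$ is exactly the error indicator of $w$. Therefore

$$L_0(f_w)-\widehat L_0(f_w)\le\Pr_{\mathcal D}[B]+\Pr_S[B]+(\mathbb E_{\mathcal D}-\mathbb E_S)\,\psi(F_Q).$$

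For an integer $K\ge1$, let $\mathcal F_K=\{F_Q:D_{\rm KL}(Q\|P)\le K\}$. Put $H(v)=\sum_t\varepsilon_ts_v(z_t)$. For $\nu>0$, Jensen's inequality gives

$$\nu\,\mathbb E_QH-D_{\rm KL}(Q\|P)=\mathbb E_Q\ln\Big(e^{\nu H}\frac{dP}{dQ}\Big)\le\ln\mathbb E_Pe^{\nu H}.$$

Take the supremum over $Q$, average over the signs, and apply Jensen's inequality again:

$$\nu m\,\mathfrak R_m(\mathcal F_K)\le K+m\ln\cosh\nu\le K+m\nu^2/2 .$$

The choice $\nu=\sqrt{2K/m}$ gives $\mathfrak R_m(\mathcal F_K)\le\sqrt{2K/m}$.

Apply Theorem 4.6 to each $\mathcal F_K$, with $L=3/2$ and failure probability $2^{-K}\delta$. With probability at least $1-\delta$, for all $K$ and all $F\in\mathcal F_K$,

$$(\mathbb E_{\mathcal D}-\mathbb E_S)\,\psi(F)\le3\sqrt{\frac{2K}m}+\sqrt{\frac{K+\ln(1/\delta)}{2m}}\le5\sqrt{\frac{K+\ln(1/\delta)}m}.$$

Take $K=\lfloor D_{\rm KL}(Q\|P)\rfloor+1$. If the divergence is infinite, there is nothing to prove. $\blacksquare$

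### 5.3 Proof of Theorem 4.9

Let $P$ be the standard Gaussian distribution on weights. Given $w$ and $\sigma$, let $Q$ be the law of

$$\Big(\frac{W_i}{\sigma\|W_i\|_F}+G_i\Big)_{i=1}^d,\qquad\text{so that}\qquad D_{\rm KL}(Q\|P)=\frac d{2\sigma^2}.$$

The $i$-th matrix is a positive multiple of $W_i+U_i$, and such rescaling does not change the sign of any margin. Thus $B=\{p_\sigma>1/3\}$. By Lemma 4.8, with probability at least $1-\delta$, for all $w$ and $\sigma$,

$$L_0(f_w)\le\widehat L_0(f_w)+\Pr_{\mathcal D}[p_\sigma>\tfrac13]+\Pr_S[p_\sigma>\tfrac13]+5\sqrt{\frac{d/(2\sigma^2)+\ln(e/\delta)}m}. \tag{4}$$

At the level $\sigma$ in the theorem, Lemma 4.7 makes both middle terms zero, and $d/(2\sigma^2)=200\Lambda^2$. Finally, $\widehat L_0\le\widehat L_{r,\theta}$. $\blacksquare$

## 6 Scope of the assumptions

### 6.1 Variants

Smoothness may instead be assumed on one event of probability at least $1/2$, common to all inputs. In that case, condition $Q$ on this event. The disagreement probability is then at most $4/25$. By Cauchy–Schwarz, the divergence grows by at most $\ln2+\sqrt{2d}/\sigma$. So (1) still holds.

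The constants can also be measured on finite samples.

**Corollary 6.1.** *Let $S'$ be a validation sample of size $m'$, independent of $(S,w)$. With probability at least $1-2\delta$, the following holds. If Assumptions 4.1–4.5 hold on $S\cup S'$, with smoothness at every level up to $\sigma=\frac{1-\lambda}{1+\lambda}\sigma_0$, then the bound of Theorem 4.9 holds with an added term $\beta=\ln(1/\delta)/m'$.*

*Proof.* Assume $\beta<1$ and condition on $(S,w)$. Let $\tau(z)$ be the supremum of those $t\ge0$ such that $p_s(z)\le1/3$ for all $s\in(0,t]$. Choose $t_0\in[0,\infty]$ with $\Pr_{\mathcal D}[\tau<t_0]\le\beta\le\Pr_{\mathcal D}[\tau\le t_0]$.

Except with probability $(1-\beta)^{m'}\le\delta$, some validation point has $\tau\le t_0$. Lemma 4.7 then forces $\sigma\le t_0$. Since $p_s$ is continuous in $s>0$, we get $\Pr_{\mathcal D}[p_\sigma>1/3]\le\Pr_{\mathcal D}[\tau<\sigma]\le\beta$. The empirical term in (4) vanishes by Lemma 4.7. $\blacksquare$

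For $m'\ge\sqrt{m\ln(1/\delta)}$, the added term is absorbed into (1).

### 6.2 Counterexamples

In both examples $\delta$ is fixed, $m\to\infty$, and there are two classes. The input is uniform on $\{(1,e_n):n\le N\}$, where $e_n$ is a standard basis vector. The parameters $r$ and $\theta$ are the true mean and standard deviation of the margin. We obtain $\widehat L_{r,\theta}=0$, $\Lambda^2=o(m)$ and $L_0\to1/10$, which contradicts (1).

We use the identity $U_i\hat h^{i-1}=\sigma_ig_i$, where $\sigma_i=\sigma\|W_i\|_F\|\hat h^{i-1}\|$ and the $g_i$ are independent standard Gaussian vectors.

**Example 6.2 (Smoothness is needed at a large enough level).** Let $N=10m$, $d=2+\lceil\frac12\log_2N\rceil$ and $\zeta=2^{2-d}$. Give every point label 1, and choose a set $T$ of $m$ inputs absent from $S$. Each layer has two live units, with $(b_1,t_1)=(1,\pm\zeta)$ and

$$b_i=\phi(b_{i-1}),\qquad t_i=2^{i-1}\zeta\,\phi(b_{i-1})-4\phi(t_{i-1})=-2t_{i-1}.$$

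Pad the hidden layers to width $\rho=\lceil m^{2/3}\rceil$ with units whose weights are all zero. Choose the signs in $W_1$ so that $t_d=2$ on $T$ and $t_d=-2$ elsewhere. The margin is $-1$ on $T$ and $3$ elsewhere. Hence $r=13/5$, $\theta=6/5$, $\widehat L_{r,\theta}=0$ and $L_0=1/10$.

All $\|W_i\|_F$ are bounded, since $N\zeta^2\le1$, and $1\le\|h^i\|\le\|x^i\|\le\sqrt5$. The $t$-unit is inactive at every other layer, so $\|J^{i,j}\|_F=\mathcal O(1)$ for $i<j$. Thus all assumptions except smoothness hold everywhere, with $A=\Theta(d\rho)$ and $\Lambda^2=\mathcal O(d^2\rho)=o(m)$.

Smoothness also holds at every level $\sigma=\mathcal O(1/\rho)$. With probability $1-\mathcal O(m^{-2})$, all entries of the $g_i$ are $\mathcal O(\sqrt{\ln m})$. By induction $\|\hat h^i\|\le3$, and the live units move by $\mathcal O(d\sigma\sqrt{\ln m})=o(\zeta)$. No live unit changes sign, so all remainders vanish.

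This range contains the level substituted in the last step of the proof in [LWZ22], which is of order $\sigma_0/(d\sqrt\rho)$ here. Smoothness at that smaller level therefore cannot give (1).

**Example 6.3 (Validation data alone are not enough).** For any $m'$, let $N=10m^2m'$, $d=2+\lceil\frac12\log_2m\rceil$, $\zeta=2^{2-d}$ and $q=d^4$. Give one tenth of the inputs label 2 and the rest label 1. Let $T$ be the set of training inputs with label 2. Hidden layers have units $(b,t,\omega_1,\dots,\omega_q)$, and the output layer has $(b,t)$. The first layer computes $(1,\zeta\mathbf 1_T(x),0,\dots,0)$. Each later layer applies

$$b\leftarrow\phi(b),\qquad t\leftarrow2\phi(t)-\frac1{3d^3}\sum_l\phi(\omega_l),\qquad \omega_l\leftarrow0 .$$

The output is $(1,2)$ on $T$ and $(1,0)$ elsewhere. All training margins equal $1$, while $L_0\to1/10$, $r\to4/5$ and $\theta\to3/5$. So $\widehat L_{r,\theta}=0$ for large $m$.

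With probability at least $1-1/m$, the validation set misses $T$. Outside $T$ every $x^i$ equals $(1,0,\dots,0)$. There the cushions and contractions hold with $A=\Theta(d^5)$ and $\Lambda^2=\mathcal O(d^6)=o(m)$.

It remains to check smoothness outside $T$ for $\sigma\le\sigma_0=\mathcal O(d^{-5/2})$. With probability $1-e^{-\Omega(d^2)}$, each $g_i$ with $i<d$ has three properties:

- its $b$- and $t$-entries are at most $d/30$ in absolute value;
- $\|g_i\|^2\le2q$;
- the positive parts of its $\omega$-entries sum to at least $q/3$.

By induction, the perturbed $b$ is $1+o(1)$, $\|\hat h^i\|\le2$, and the $t$-entry of $\eta_i^-$ is nonpositive. For the last claim, note that in the update of $t$ the first term is at most $\sigma_id/15$, while the subtracted term is at least $\sigma_id/9$.

The only remainder that can be nonzero is therefore $R^{i,i+1}(\eta_i^+)$. Its norm is at most the subtracted term, which is at most $\sqrt q\,\|\eta_i^+\|/(3d^3)=\|\eta_i^+\|/(3d)$. All five assumptions hold on the validation set, yet (1) fails.

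## 7 Conclusion

Under the hypotheses used in its original proof, the margin-ratio bound follows from one second-moment inequality and the classical bound for majority votes. A constant probability of agreement at each input is enough, so no uniform control of the perturbation is needed. The proof also shows that, given margin contraction, the margin ratio only sets the noise level at which smoothness is required. It would be interesting to find a version in which the spread of the margins replaces the contraction assumption.
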